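# Gradient Descent with Infinitesimal Perturbations Decomposes Mixtures of Tensors at Dimension-Free Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Lee, Ma and Ge showed that a modified gradient method approximates an order-$l$, rank-$r$ tensor on $\mathbb R^d$ using $O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$ components. They left open the extension to mixtures of tensors of different orders, which is the form taken by the risk of a two-layer network. We solve this problem for finite mixtures. With $\binom{r+l}{l}+1$ components, perturbed gradient descent fits any mixture of orders at most $l$ supported on an unknown $r$-dimensional subspace, in polynomial time for fixed $l$. At the same width, a two-layer network with any activation of polynomial degree $l$ learns every degree-$l$ polynomial of $r$ hidden Gaussian features, with all weights trained together. For a single order, $\binom{r+l-1}{l}+1$ components suffice. For $l\ge4$, this is sharp up to a factor $1+o(1)$ for convergence of our method from general initial points. The method uses infinitesimal isotropic perturbations and a slightly concave weight decay, and never re-initializes a component.

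## 1 Introduction

A model is *over-parameterized* when it has more components than its target requires. Extra components help gradient descent (GD) avoid poor solutions. However, the number required by existing theory usually grows with the ambient dimension, even if the target involves only a few directions.

Concretely, let $\mathcal H$ be a Euclidean space and let $\varphi:\mathbb R^n\to\mathcal H$ describe one component. Given a target $h^\star\in\mathcal H$ with $\|h^\star\|\le1$, consider

$$
\min_{U=(u_1,\dots,u_m)}L_0(h(U)),\qquad h(U)=\sum_{i=1}^m\varphi(u_i),\qquad L_0(h)=\tfrac12\|h-h^\star\|^2. \tag{1}
$$

We call $m$ the *width*. In both of the following examples, the target is supported on an unknown subspace $S\subseteq\mathbb R^d$ of dimension $r\ll d$.

- **Tensor decomposition:** $h^\star$ is a symmetric tensor of order $l$ and rank $r$, and each $\varphi(u_i)$ has rank one.
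- **Two-layer networks:** $h^\star$ is a function of the projection of a Gaussian input onto $S$, and each $\varphi(u_i)$ is a neuron. In the Hermite basis, (1) becomes a sum of tensor decomposition objectives of different orders with shared components [GLM18].

### 1.1 Our Goal

For one tensor, Wang et al. [WWLMG20] proved that lazy training needs $\Omega(d^{l-1})$ components. They also showed that $O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$ components suffice for a variant of GD that repeatedly re-initializes the smallest component and rescales components when they cross a threshold. Their Section 6 poses the problem of "extending our result to a mixture of tensors of different orders", with two-layer networks as the motivation. This is the question we study.

> *Can a gradient method fit an arbitrary low-dimensional mixture of tensors, and train the corresponding two-layer network, in polynomial time at a width independent of the ambient dimension?*

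### 1.2 Major Challenges

The analysis of [WWLMG20] relies on homogeneity. For a single order, the small overlap of a random component with $S$ enters as a scalar factor, which their algorithm compensates for. Each new component then makes progress that is nearly independent of $d$, and this pays for discarding an old one. In a mixture, the overlap enters each order with a different power. We can only guarantee progress $d^{-O(l)}$, so paying for a discarded component would require a width polynomial in $d$. Components must instead become free at no cost.

We start from the framework of Ma, Liang and Fattahi [MLF25]. They showed that a perturbation of arbitrarily small radius $\gamma$ suffices to escape a saddle point, at a cost polylogarithmic in $1/\gamma$. They combined this with a decomposition of the iterate into a signal, which lies in a low-dimensional *implicit region*, and a residual.

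Their theorems do not apply to (1), for two reasons. First, they need a uniformly small deviation rate from the implicit region. For a network, the curvature of the loss transverse to that region copies its curvature in the biases, which can be very negative. Second, they need a Lipschitz Hessian. This fails for 2-homogeneous models near a vanishing component, and vanishing components are exactly what we want to produce.

### 1.3 Overview of Our Contributions

**Free components.** Let $D$ be the dimension spanned by components in the implicit region. We show that if $m>D$, every approximate second-order stationary point has a component of infinitesimal size (Proposition 1). This uses a weight decay that stays within constant factors of the quadratic one.

**Escaping at every scale.** We construct a Lyapunov function that measures the motion of each component *relative to its own size* (Proposition 2). It allows the infinitesimal escape argument to work without a Lipschitz Hessian. We use two radii. The radius $\gamma^3$ escapes saddle points without disturbing components larger than $\gamma^2$. The radius $\gamma$ randomizes components smaller than $\gamma^2$. Together they give global convergence (Theorem 1).

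**Mixtures of tensors.** A width of $\binom{r+l}{l}+1$ suffices for any mixture of orders at most $l$ (Theorem 2). For one order, the bound of [WWLMG20] improves to $\binom{r+l-1}{l}+1$, with no dependence on $d$ or $\epsilon$. Proposition 5 gives a matching obstruction for $l\ge4$.

**Two-layer networks.** The width $\binom{r+l}{l}+1$ also suffices for networks with polynomial activation, trained on polynomially many samples (Theorem 3). The target need not satisfy any orthogonality, conditioning or nondegeneracy assumption.

### 1.4 Related Work

**Over-parameterized tensor decomposition.** To our knowledge, [WWLMG20] gives the best previous width bound for a gradient method on arbitrary low-rank tensors. Orthogonal tensors are treated in [GRWZ21]. For a single third-order tensor with suitably conditioned factors, alternating least squares succeeds with $O(r^2)$ components [ASV25]. That is smaller than our $O(r^3)$, for a different algorithm and a narrower class of targets. We do not address whether $o(r^2)$ is possible there [ASV26].

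**Learning multi-index models.** Networks of width $d^{O(l)}$ learn degree-$l$ polynomials [APVZ14], and mean-field theory gives global convergence at infinite width [CB18, WLLM19]. Layer-wise training achieves much better sample complexity than ours, under structural assumptions on the target [DLS22, ABM23, ZWFL25]. So does the specialized algorithm of [CM20]. The recent analysis [ZXDF26] treats orthogonal targets at width at least $d^3$. We know of no earlier polynomial-time guarantee for joint training on arbitrary multi-index polynomials at a width depending only on $r$ and $l$.

**Origins of our tools.** The link between a vanishing component and global optimality appears in [HV17]. Width thresholds given by the dimension of the full function space appear in [VBB19]. Concave penalties are known to make local minimizers sparse [GJY11, PP20]. Tsikouras et al. [TPMT25] showed that, with trainable biases and Gaussian inputs, second-order stationarity removes irrelevant directions. Our Lemma 3 adapts their observation to the present model. The coupling in Proposition 3 is due to [JGNKJ17, JNGKJ21], and we use it in the infinitesimal form of [MLF25]. The growth argument in Proposition 4 follows [WLLM19, WWLMG20].

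### 1.5 Notations

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms. For $u\ne0$, let $\bar u=u/\|u\|$. The gradient with respect to $u_i$ is $\nabla_i$. The space of symmetric order-$k$ tensors over $S$, with the Frobenius norm, is $\mathrm{Sym}^k(S)$.

We use one elementary volume estimate. Suppose that a measurable subset $E$ of the unit ball of $\mathbb R^N$ meets every line parallel to a fixed direction in a set of diameter at most $\theta$. Then a uniform point $\xi$ of the ball satisfies

$$
\mathbb P(\xi\in E)\le\theta\,\frac{\mathrm{vol}(\mathbb B^{N-1})}{\mathrm{vol}(\mathbb B^N)}\le\theta\sqrt N. \tag{2}
$$

## 2 Main Results

We first state four assumptions, governed by a parameter $B\ge1$. Sections 5 and 6 verify them for tensors and networks.

**Assumption 1 (Homogeneity).** We have $\varphi(tu)=t^2\varphi(u)$ for $t\ge0$. Moreover, $\varphi$ is $C^3$ away from the origin, and $\|\nabla^k\varphi(u)\|\le B$ for $\|u\|=1$ and $0\le k\le3$.

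**Assumption 2 (Richness).** For every $R\in\mathcal H$, a uniformly random unit vector $\xi\in\mathbb R^n$ satisfies $\langle R,\varphi(\xi)\rangle\ge\|R\|/B$ with probability at least $1/B$.

**Assumption 3 (Implicit region).** There is a subspace $\mathcal M_0\subseteq\mathbb R^n$ such that the span of $\varphi(\mathcal M_0)$ has dimension at most $D$.

The implicit region is $\mathcal M=\mathcal M_0^m$, and it is unknown to the algorithm. Following [MLF25], write $U=U^\sharp+U^\perp$, where $U^\sharp$ is the orthogonal projection onto $\mathcal M$. The next assumption replaces their bound on the deviation rate. It asks that the residual $U^\perp$ be small at approximate second-order stationary points.

**Assumption 4 (Residual control).** Let $U$ have nonzero components and let $\lambda>0$. Let $\psi$ be smooth and concave with $\psi'(\|u_i\|^2)\ge\lambda/2$ for all $i$, and put $f_0(U)=L_0(h(U))+\sum_i\psi(\|u_i\|^2)$. If $\nabla^2f_0(U)\succeq-\mu I$ with $\mu\ge0$, then

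$$
(\lambda-B\mu)\|U^\perp\|\le B\|\nabla f_0(U)\|.
$$

### 2.1 The Objective and the Algorithm

To cover empirical risks, we allow an inexact loss. We call $L$ *$\nu$-accurate* if

$$
L(h)=\tfrac12\langle h-h^\star,\Gamma(h-h^\star)\rangle-\langle\zeta,h-h^\star\rangle,
$$

where $\Gamma$ is self-adjoint, $\|\Gamma-I\|\le\nu$ and $\|\zeta\|\le\nu$. Adding a constant to $L$ does not affect the algorithm.

Fix an accuracy $\epsilon\in(0,1)$, a failure probability $\delta\in(0,1)$ and a radius $\gamma\in(0,1/e]$. For a sufficiently large universal constant $C_0$, set

$$
\iota=\log\frac1\gamma,\quad \Lambda=\left\lceil\Big(\frac{2Bmn}{\epsilon\delta}\Big)^{C_0}\iota\right\rceil,\quad \lambda=\frac{\epsilon}{12B},\quad \omega=\gamma^2,\quad \alpha=\frac1{4\iota}.
$$

We call $\gamma$ *admissible* if $\gamma\le\Lambda^{-50}$. Every $\gamma$ below a fixed inverse polynomial in $2Bmn/(\epsilon\delta)$ is admissible. Our objective is

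$$
f(U)=L(h(U))+\sum_{i=1}^m\psi(\|u_i\|^2),\qquad \psi(a)=\lambda\int_0^a(t+\omega^2)^{-\alpha}\,dt. \tag{3}
$$

The penalty is a smoothed multiple of $\|u_i\|^{2-2\alpha}$. On the range visited by the algorithm, $\lambda/2\le\psi'\le e\lambda$.

**Algorithm 1 (Infinitesimally perturbed GD with two radii).** Set $\eta=\Lambda^{-11}$, $T=\Lambda^{15}$ and $K=\Lambda^{48}$. Starting from $U^{(0)}$, repeat the following for $k=0,\dots,K-1$.

1. Choose the radius $\gamma_k=\gamma$ with probability $\Lambda^{-20}$, and $\gamma_k=\gamma^3$ otherwise.
2. Set $U_0=U^{(k)}+\gamma_k\xi$, with a fresh $\xi$ uniform in the unit ball of $\mathbb R^{mn}$.
3. Run $U_{t+1}=U_t-\eta\nabla f(U_t)$ for $T$ steps, and set $U^{(k+1)}=U_T$.

Return the iterate $\widehat U$ among $U^{(0)},\dots,U^{(K)}$ with the smallest loss $L$.

### 2.2 Global Convergence

**Theorem 1 (Global convergence at width $D+1$).** Suppose that Assumptions 1–4 hold and $m\ge D+1$. Let $\gamma$ be admissible and let $L$ be $\Lambda^{-6}$-accurate. Let $U^{(0)}$ be any point with $f(U^{(0)})\le1$, such as $U^{(0)}=0$. Then, with probability at least $1-\delta$, Algorithm 1 returns a point with

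$$
\|h(\widehat U)-h^\star\|\le2\epsilon .
$$

It uses $\Lambda^{63}=\mathrm{poly}(B,m,n,1/\epsilon,1/\delta,\log(1/\gamma))$ gradient steps.

**Width.** The required width depends only on $D$. The parameters $B$, $n$ and $\epsilon$ affect the running time but not the width.

**Perturbations.** The noise is isotropic and independent of the iterate. Its radius may be exponentially small while the running time stays polynomial.

**Exponents.** The powers of $\Lambda$ are chosen to make the proof easy to check. We have not optimized them.

## 3 Establishing the Existence of a Free Component

Throughout Sections 3 and 4, the hypotheses of Theorem 1 are in force, and $f_0$ denotes (3) with $L_0$ in place of $L$. Below, "poly" denotes a quantity bounded by a universal power of $2Bmn/(\epsilon\delta)$. We choose $C_0$ so that $\Lambda$ exceeds each of the finitely many quantities of the form $\mathrm{poly}\cdot\iota$ that occur. In particular,

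$$
\Lambda\ge\max\{1000,\ mn,\ \iota,\ 1/\delta,\ 1/(\alpha\lambda),\ 40B\lambda^{-3/2}\}.
$$

Define the error and its correlation with a component by

$$
R(U)=-\nabla L(h(U))=\Gamma(h^\star-h(U))+\zeta,\qquad V_R(u)=\langle R,\varphi(\bar u)\rangle .
$$

The function $V_R$ is 0-homogeneous, so $\nabla V_R(u)\perp u$. With $R=R(U)$ and $u_i\ne0$, we have the orthogonal decomposition

$$
-\nabla_if(U)=\|u_i\|^2\nabla V_R(u_i)+2\big(V_R(u_i)-\psi'(\|u_i\|^2)\big)u_i. \tag{4}
$$

For use in Section 4, we also define $s(u)=\sqrt{\|u\|^2+\omega^2}$, $\chi(a)=\log(1+a/\omega^2)$ and

$$
G(u;R)=\chi(\|u\|^2)V_R(u)-\int_0^{\|u\|^2}\chi'(a)\psi'(a)\,da,\qquad \Phi(U;R)=\sum_iG(u_i;R),
$$

with $G(0;R)=0$. Our first lemma collects the smoothness estimates. Part (c) is our substitute for a Lipschitz Hessian.

**Lemma 1 (Regularity).** Let $\mathcal W=\{U:\|U\|\le10/\sqrt\lambda\}$. We have $f\ge-1$ everywhere, and $f(U)\le2$ implies $\|U\|^2\le6/\lambda$. Moreover, the following hold for $U,U'\in\mathcal W$.

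- **(a)** $\|U\|\le\Lambda$ and $\lambda/2\le\psi'(\|u_i\|^2)\le e\lambda$.
- **(b)** The maps $R$, $f$ and $\nabla f$ are $\Lambda$-Lipschitz on $\mathcal W$, and $\|\nabla_if(U)\|\le\Lambda\|u_i\|$.
- **(c)** If $u_i\neq0$ and $\|u_i'-u_i\|\le\theta\|u_i\|$ for all $i$, where $\theta\le1/2$, then
$$\|\nabla_if(U')-\nabla_if(U)\|\le\Lambda\theta\|u_i\|,\qquad\|\nabla^2f(U')-\nabla^2f(U)\|\le\Lambda\theta.$$
- **(d)** If all $u_i\ne0$, then $\|\nabla_i(f-f_0)(U)\|\le\Lambda^{-5}\|u_i\|$ and $\|\nabla^2(f-f_0)(U)\|\le\Lambda^{-5}$.
- **(e)** Let $R=R(U')$. For $k=1,2$ and $0<\|u\|\le10/\sqrt\lambda$,
$$\|\nabla^kV_R(u)\|\le\Lambda\|u\|^{-k},\qquad\|\nabla^k_uG(u;R)\|\le\Lambda s(u)^{-k}.$$
Also, $G(\cdot;R)$ is $C^1$, $|\Phi(U;R)|\le\Lambda$, and $\Phi(U;\cdot)$ is $\Lambda$-Lipschitz.

*Proof.* We have $\psi'\le\lambda\gamma^{-4\alpha}=e\lambda$. For $a\le100/\lambda$, admissibility gives $a+\omega^2\le1/\gamma$, so $\psi'(a)\ge\lambda e^{-1/4}\ge\lambda/2$. This proves (a). Since $L\ge-1$, we have $f\ge-1$, and $f(U)\le2$ implies $\sum_i\psi(\|u_i\|^2)\le3$. As $\psi(100/\lambda)\ge50$, every $\|u_i\|^2$ is then below $100/\lambda$. Hence $\lambda\|U\|^2/2\le3$.

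Write $\widetilde\psi(u)=\psi(\|u\|^2)$. Homogeneity and direct differentiation give, for $0\le k\le3$ and $u\ne0$,

$$
\|\nabla^k\varphi(u)\|\le B\|u\|^{2-k},\qquad\|\nabla^k\widetilde\psi(u)\|\le O(\lambda)\|u\|^{2-k}.
$$

Thus $\varphi$ and $\widetilde\psi$ are $C^1$ with Lipschitz derivatives. On $\mathcal W$, the maps $h$, $\nabla h$ and $R$ are bounded by poly and are poly-Lipschitz. Furthermore,

$$
\begin{aligned}
\nabla_if(U)&=\nabla\widetilde\psi(u_i)-\nabla\varphi(u_i)^*R(U),\\
\nabla^2f(U)[Z,Z]&=\langle\nabla h\,Z,\Gamma\nabla h\,Z\rangle+\sum_i\Big(\nabla^2\widetilde\psi(u_i)[z_i,z_i]-\langle R(U),\nabla^2\varphi(u_i)[z_i,z_i]\rangle\Big).
\end{aligned}
$$

The first formula gives (b). In the setting of (c), the segment from $u_i$ to $u_i'$ stays at norm at least $\|u_i\|/2$. So the first derivatives of $\varphi$ and $\widetilde\psi$ change by at most $\mathrm{poly}\cdot\theta\|u_i\|$. Their second derivatives, as well as $R$ and $\nabla h$, change by at most $\mathrm{poly}\cdot\theta$. This gives (c). For (d), subtract the corresponding formulas for $f_0$. Every remaining term contains a factor $\Gamma-I$ or $\zeta$, of norm at most $\Lambda^{-6}$.

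For (e), homogeneity gives $\|\nabla^kV_R(u)\|\le\mathrm{poly}\cdot\|u\|^{-k}$ for $0\le k\le2$. Let $\widetilde\chi(u)=\chi(\|u\|^2)$. On the given range, $\widetilde\chi(u)\le\min\{5\iota,\|u\|^2/\omega^2\}$. Therefore

$$
\widetilde\chi\le\frac{10\iota\|u\|^2}{s(u)^2},\qquad\|\nabla\widetilde\chi\|=\frac{2\|u\|}{s(u)^2},\qquad\|\nabla^2\widetilde\chi\|\le\frac6{s(u)^2}.
$$

The integral term in $G$ is at most $e\lambda\widetilde\chi$, and its gradient is $\psi'(\|u\|^2)\nabla\widetilde\chi$. The product rule now gives $\|\nabla^k_uG\|\le\mathrm{poly}\cdot\iota\|u\|^{2-k}/s(u)^2$ for $0\le k\le2$. This proves the claims about $G$ and $|\Phi|$. Finally, $\Phi(U;\cdot)$ is affine with slope at most $5\iota mB$. ∎

We call a component *free* if its norm is less than $\omega$. The next proposition shows that a point without a free component is not approximately second-order stationary.

**Proposition 1 (No stationary point without a free component).** Suppose that $f(U)\le2$ and $\|u_i\|\ge\omega$ for all $i$. Then at least one of the following holds:

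1. $\|\nabla_if(U)\|\ge\Lambda^{-5}\|u_i\|$ for some $i$;
2. $\lambda_{\min}(\nabla^2f(U))\le-\Lambda^{-2}$.

*Proof.* Suppose that both fail. By Lemma 1(d),

$$
\|\nabla_if_0(U)\|\le2\Lambda^{-5}\|u_i\|\ \text{ for all }i,\qquad\nabla^2f_0(U)\succeq-2\Lambda^{-2}I. \tag{5}
$$

Since $2B\Lambda^{-2}\le\lambda/2$, Assumption 4 gives

$$
\|U^\perp\|\le\frac{2B}{\lambda}\cdot2\Lambda^{-5}\|U\|\le\Lambda^{-4}.
$$

Let $q(u)=\varphi(u)/\|u\|$ and $q(0)=0$. This map is $2B$-Lipschitz. By Assumption 3 and $m>D$, there is a unit vector $t\in\mathbb R^m$ with $\sum_it_iq(u_i^\sharp)=0$. Hence

$$
\Big\|\sum_it_iq(u_i)\Big\|\le2B\|U^\perp\|\le\Lambda^{-3}.
$$

Consider the unit direction $Z=(t_1\bar u_1,\dots,t_m\bar u_m)$. For small $\theta$, we have $h(U+\theta Z)=\sum_i(\|u_i\|+\theta t_i)^2\varphi(\bar u_i)$. Differentiating twice, with $a_i=\|u_i\|^2$, gives

$$
\nabla^2f_0(U)[Z,Z]=4\Big\|\sum_it_iq(u_i)\Big\|^2+\sum_it_i^2\left(\frac{\langle\nabla_if_0(U),u_i\rangle}{a_i}+4a_i\psi''(a_i)\right).
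$$

Because $a_i\ge\omega^2$,

$$
4a_i\psi''(a_i)=-4\alpha\psi'(a_i)\frac{a_i}{a_i+\omega^2}\le-\alpha\lambda\le-\Lambda^{-1}.
$$

Thus $\nabla^2f_0(U)[Z,Z]\le4\Lambda^{-6}+2\Lambda^{-5}-\Lambda^{-1}<-2\Lambda^{-2}$, which contradicts (5). ∎

## 4 Establishing Global Convergence

We first check that the iterates stay where Lemma 1 applies. From a point with $f\le2$, both a GD step and a perturbation remain in $\mathcal W$. By Lemma 1(b), a GD step decreases $f$ by at least $\eta\|\nabla f\|^2/2$, and a perturbation increases it by at most $\Lambda\gamma$. Since $K\Lambda\gamma\le1/\Lambda$, induction shows that every iterate satisfies

$$
f\le f(U^{(0)})+1/\Lambda\le2. \tag{6}
$$

The objective is a poor measure of progress, because a very small component can turn or shrink while barely changing $f$. We therefore use the *relative speed* $\mathcal E$ and the Lyapunov function $\Psi$, defined by

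$$
\mathcal E(U)=\sum_i\frac{\|\nabla_if(U)\|^2}{s(u_i)^2},\qquad\Psi(U)=f(U)-\kappa\,\Phi(U;R(U)),\qquad\kappa=\Lambda^{-27}.
$$

The proof of Theorem 1 rests on three propositions. Each concerns one epoch of Algorithm 1, which starts at $U=U^{(k)}$ and has GD iterates $U_0,\dots,U_T$. Probabilities and expectations are conditional on the past.

**Proposition 2 (Relative descent).** We have

$$
\mathbb E[\Psi(U_T)]-\Psi(U)\le5\Lambda^{-46}-\mathbb E\left[\eta\sum_{t<T}\Big(\tfrac14\|\nabla f(U_t)\|^2+\tfrac\kappa2\mathcal E(U_t)\Big)\right].
$$

**Proposition 3 (Escape with the smaller radius).** Suppose that $U$ has no free component and that the radius is $\gamma^3$. Then $\eta\sum_{t<T}\mathcal E(U_t)>\Lambda^{-18}$ with probability at least $1/2$.

**Proposition 4 (Growth with the larger radius).** Suppose that $U$ has a free component, that $\|h(U)-h^\star\|>\epsilon$, and that the radius is $\gamma$. Then $\eta\sum_{t<T}\|\nabla f(U_t)\|^2>\Lambda^{-14}$ with probability at least $1/\Lambda$.

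We first deduce the theorem from these statements.

*Proof of Theorem 1.* Consider an epoch with $\|h(U)-h^\star\|>\epsilon$, and let $X$ be the expectation on the right side of Proposition 2. If no component is free, Proposition 3 gives

$$
X\ge\tfrac12\cdot\tfrac12\cdot\tfrac\kappa2\Lambda^{-18}=\Lambda^{-45}/8.
$$

Otherwise, Proposition 4 gives

$$
X\ge\Lambda^{-20}\cdot\Lambda^{-1}\cdot\Lambda^{-14}/4\ge\Lambda^{-45}/8.
$$

In either case, $\Psi$ decreases in conditional expectation by at least $\Lambda^{-46}$.

Let $k^\star$ be the first index with $\|h(U^{(k)})-h^\star\|\le\epsilon$, or $\infty$ if there is none. By (6) and Lemma 1, $\Psi\in[-2,3]$ along the trajectory. Summing the drift up to $\min\{k^\star,K\}$ gives $\mathbb E\min\{k^\star,K\}\le5\Lambda^{46}$. Therefore $\mathbb P(k^\star\ge K)\le5\Lambda^{-2}\le\delta$.

Finally, put $\nu=\Lambda^{-6}\le\epsilon/100$. If $k^\star<K$, the error $x=\|h(\widehat U)-h^\star\|$ of the returned point satisfies

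$$
\tfrac{1-\nu}2x^2-\nu x\le\tfrac{1+\nu}2\epsilon^2+\nu\epsilon .
$$

This forces $x\le2\epsilon$. ∎

We now prove the three propositions.

*Proof of Proposition 2.* Consider one GD step $W\mapsto W^+$, and put $R=R(W)$. A zero component does not move. For a nonzero component $u=w_i$, with $a=\|u\|^2$,

$$
\nabla_uG(u;R)=\chi(a)\nabla V_R(u)+2\chi'(a)\big(V_R(u)-\psi'(a)\big)u .
$$

We have $\chi(a)\ge a\chi'(a)$ by concavity, and $\chi'(a)=s(u)^{-2}$. Combining these facts with (4) gives the key inequality

$$
\langle\nabla_uG(u;R),-\nabla_if(W)\rangle=a\chi(a)\|\nabla V_R(u)\|^2+4a\chi'(a)\big(V_R(u)-\psi'(a)\big)^2\ge\frac{\|\nabla_if(W)\|^2}{s(u)^2}.
$$

The step moves $u$ by at most $\eta\Lambda\|u\|\le\|u\|/2$. So it avoids the origin, and $s\ge s(u)/2$ along it. Taylor's theorem and Lemma 1(e) give

$$
\Phi(W^+;R)-\Phi(W;R)\ge(\eta-2\Lambda\eta^2)\mathcal E(W)\ge\tfrac\eta2\mathcal E(W).
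$$

Replacing $R$ by $R(W^+)$ changes $\Phi$ by at most $\Lambda^2\eta\|\nabla f(W)\|$. Hence

$$
\begin{aligned}
\Psi(W^+)-\Psi(W)&\le-\tfrac\eta2\|\nabla f(W)\|^2-\tfrac{\kappa\eta}2\mathcal E(W)+\kappa\eta\Lambda^2\|\nabla f(W)\|\\
&\le-\tfrac\eta4\|\nabla f(W)\|^2-\tfrac{\kappa\eta}2\mathcal E(W)+\eta\kappa^2\Lambda^4 .
\end{aligned}
$$

Since $\eta T=\Lambda^4$, the last term contributes $\Lambda^{-46}$ over the epoch.

It remains to account for the perturbation. With radius $\gamma^3$, Lemma 1 and $s\ge\omega$ show that $\Psi$ changes by at most

$$
\Lambda\gamma^3+\kappa\big(m\Lambda\gamma^3/\omega+\Lambda^2\gamma^3\big)\le\Lambda^{-46}.
$$

With radius $\gamma$, it changes by at most $\Lambda\gamma+2\kappa\Lambda\le3\Lambda^{-26}$. This radius has probability $\Lambda^{-20}$. The three error terms therefore total at most $5\Lambda^{-46}$ in expectation. ∎

*Proof of Proposition 3.* Call $\xi$ *stuck* if $\eta\sum_{t<T}\mathcal E(U_t)\le\Lambda^{-18}$. We first show that a stuck trajectory is localized in relative terms. Write $u_{i,t}$ for the components of $U_t$. By Cauchy–Schwarz, for every $i$,

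$$
\sum_{t<T}\frac{\|u_{i,t+1}-u_{i,t}\|}{s(u_{i,t})}\le\sqrt{\eta T\Lambda^{-18}}=\Lambda^{-7}.
$$

The function $s$ is 1-Lipschitz, so $s(u_{i,t})\le\exp(\Lambda^{-7})s(u_{i,0})$. Since $\|u_i\|\ge\omega$, we have $\gamma^3\le\gamma\|u_i\|$ and $s(u_{i,0})\le(\sqrt2+\gamma)\|u_i\|$. Consequently, for all $i$ and all $t\le T$,

$$
s(u_{i,t})\le2\|u_i\|,\qquad\|u_{i,t}-u_i\|\le3\Lambda^{-7}\|u_i\|. \tag{7}
$$

We now consider the two alternatives in Proposition 1.

*Large relative gradient.* By (7) and Lemma 1(c), some $i$ satisfies $\|\nabla_if(U_t)\|\ge\Lambda^{-5}\|u_i\|/2$ for all $t$. Then $\mathcal E(U_t)\ge\Lambda^{-10}/16$ for all $t$, which is incompatible with being stuck. So no $\xi$ is stuck.

*Negative curvature.* Let $H=\nabla^2f(U)$ have smallest eigenvalue $-\mu\le-\Lambda^{-2}$, with unit eigenvector $Z$. Suppose that $\xi$ and $\xi'=\xi+\theta Z$ are both stuck, where $\theta>1/\Lambda$. Let $\Delta_t=U_t'-U_t$ be the difference of their trajectories. The second condition in (7) defines a convex subset of $\mathcal W$, so Lemma 1(c) gives

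$$
\Delta_{t+1}=(I-\eta H-\eta E_t)\Delta_t,\qquad\|E_t\|\le3\Lambda^{-6}.
$$

As $\eta\|H\|\le1$, we have $\|I-\eta H\|=1+\eta\mu$. Expanding the product of these matrices yields

$$
\|\Delta_T-(I-\eta H)^T\Delta_0\|\le\big[(1+\eta\mu+3\eta\Lambda^{-6})^T-(1+\eta\mu)^T\big]\|\Delta_0\|\le\tfrac12(1+\eta\mu)^T\|\Delta_0\|.
$$

The last step uses $3\eta T\Lambda^{-6}=3\Lambda^{-2}$. Since $\Delta_0=\theta\gamma^3Z$ and $\gamma\ge e^{-\Lambda}$,

$$
\|\Delta_T\|\ge\tfrac12e^{\mu\eta T/2}\theta\gamma^3\ge\frac{e^{\Lambda^2/2-3\Lambda}}{2\Lambda}>2\Lambda .
$$

This contradicts Lemma 1(a). Thus the stuck set has diameter at most $1/\Lambda$ on each line parallel to $Z$. By (2), its probability is at most $\sqrt{mn}/\Lambda\le1/2$. ∎

*Proof of Proposition 4.* Let $u_i$ be free. Freeze $R=R(U)$ and write $V=V_R$. The accuracy of $L$ gives $\|R\|\ge\epsilon/2$.

By (2), the block $\xi_i$ has norm at least $1/\Lambda$ with probability at least $1/2$. Its direction is uniform and independent of its norm. By Assumption 2, with probability at least $1/(2B)\ge1/\Lambda$, we have both

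$$
\|\xi_i\|\ge1/\Lambda\qquad\text{and}\qquad V(\xi_i)\ge\epsilon/(2B)=6\lambda .
$$

Assume this event, and let $z_t$ be the $i$th component of $U_t$. Since $\|u_i\|<\gamma^2$, the segment from $\gamma\xi_i$ to $z_0=u_i+\gamma\xi_i$ stays at norm at least $\gamma/(2\Lambda)$. Lemma 1(e) then gives $V(z_0)\ge6\lambda-2\Lambda^2\gamma\ge5\lambda$.

Suppose, for a contradiction, that $\eta\sum_{t<T}\|\nabla f(U_t)\|^2\le\Lambda^{-14}$. By Cauchy–Schwarz, $\|U_t-U\|\le\gamma+\Lambda^{-5}$ for all $t\le T$. Hence $\|R(U_t)-R\|\le2\Lambda^{-4}$, and (4) gives

$$
z_{t+1}=z_t+\eta\Big(\|z_t\|^2\nabla V(z_t)+2\big(V(z_t)-\psi'(\|z_t\|^2)\big)z_t+\varepsilon_t\Big),
$$

where $\|\varepsilon_t\|\le2B\Lambda^{-4}\|z_t\|\le\Lambda^{-3}\|z_t\|$.

Put $x_t=\|z_t\|\|\nabla V(z_t)\|$. Using Lemma 1(e) and $\|z_{t+1}-z_t\|\le\eta\Lambda\|z_t\|$, we obtain

$$
V(z_{t+1})-V(z_t)\ge\eta(x_t^2-\Lambda^{-3}x_t)-2\eta^2\Lambda^3\ge-\eta\Lambda^{-6}.
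$$

Therefore $V(z_t)\ge5\lambda-\Lambda^{-2}\ge4\lambda$ throughout the epoch. Taking the inner product of the update with $\bar z_t$ gives

$$
\|z_{t+1}\|\ge\big(1+2\eta(4-e)\lambda-\eta\Lambda^{-3}\big)\|z_t\|\ge(1+2\eta\lambda)\|z_t\|.
$$

It follows that $\|z_T\|\ge e^{\lambda\Lambda^4}\gamma/(2\Lambda)\ge e^{\Lambda^3-\Lambda}/(2\Lambda)>\Lambda$. This contradicts Lemma 1(a). ∎

## 5 Application: Mixtures of Tensors

Fix $l\ge1$, and let $p$ be the smallest odd integer with $p\ge\max\{l,3\}$. Both applications use the 2-homogeneous normalization of [WWLMG20], namely

$$
\varphi(u)=\|u\|^{2-p}P(u),\qquad\varphi(0)=0, \tag{8}
$$

where $P:\mathbb R^n\to\mathcal H$ is a homogeneous polynomial map of degree $p$. From now on, $C$ denotes constants that depend only on $l$ and on the coefficients $\sigma_k$ introduced below.

**Lemma 2 (Polynomial components).** Let $B_0\ge1$. Suppose that $\|P(u)\|\le B_0$ for all unit $u$, and that $\max_{\|u\|=1}|\langle R,P(u)\rangle|\ge\|R\|/B_0$ for all $R\in\mathcal H$. Then Assumptions 1 and 2 hold for every $B\ge CB_0n^p$.

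*Proof.* By polarization, the symmetric multilinear map associated with $P$ has norm at most $CB_0$. This gives Assumption 1.

For Assumption 2, let $R\neq0$, let $Q=\langle R,P\rangle$, and let $M$ be the maximum of $|Q|$ on the sphere. Degree-$p$ forms restricted to the sphere form a rotation-invariant space of dimension at most $n^p$. The sum of squares of an orthonormal basis of this space is constant and equal to its dimension. Cauchy–Schwarz therefore gives $M^2\le n^p\,\mathbb EQ(\xi)^2$. Since $Q^2\le M^2$, we get

$$
\mathbb P\big(Q(\xi)^2\ge M^2/(2n^p)\big)\ge1/(2n^p).
$$

As $Q$ is odd, half of this probability comes from positive values of $Q$. ∎

To verify Assumption 4, we change variables by $u=J(v):=\|v\|^{p/2-1}v$. This is a diffeomorphism away from the origin, and

$$
\varphi(u)=P(v),\quad\|u\|^2=\|v\|^p,\quad\|u^\perp\|=\|v\|^{p/2-1}\|v^\perp\|,\quad\|\nabla^kJ(v)\|\le C\|v\|^{p/2-k}\ \ (k=1,2). \tag{9}
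$$

Now fix a set of orders $\mathcal K\subseteq\{0,\dots,l\}$ containing $l$, and nonzero weights $(\sigma_k)_{k\in\mathcal K}$. Let

$$
\mathcal H=\bigoplus_{k\in\mathcal K}\mathrm{Sym}^k(\mathbb R^d),\qquad u=(w,c)\in\mathbb R^{d+1},\qquad P(u)=\big(\sigma_kc^{p-k}w^{\otimes k}\big)_{k\in\mathcal K}.
$$

For $c_i\ne0$, put $A_i=c_i^p\|u_i\|^{2-p}$ and $\widetilde w_i=w_i/c_i$. With target $h^\star=(\mathsf T_k)_{k\in\mathcal K}$, the loss is

$$
L_0=\frac12\sum_{k\in\mathcal K}\Big\|\sigma_k\sum_{i=1}^mA_i\widetilde w_i^{\otimes k}-\mathsf T_k\Big\|^2 .
$$

The weights $A_i$ and the vectors $\widetilde w_i$ are shared by all orders, and the lengths of the $\widetilde w_i$ are unconstrained. For a single odd order $l\ge3$, the coordinate $c$ can be dropped, which gives the model of [WWLMG20].

**Theorem 2 (Decomposition of mixtures).** Suppose that $\|h^\star\|\le1$ and $\mathsf T_k\in\mathrm{Sym}^k(S)$ for all $k\in\mathcal K$, where $\dim S\le r$. Let

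$$
m\ge1+\sum_{k\in\mathcal K}\binom{r+k-1}{k}.
$$

Then Theorem 1 applies with $B=Cd^{O(l)}$. In particular, for every admissible $\gamma$, Algorithm 1 reaches error $2\epsilon$ with probability at least $1-\delta$, within $C(md/(\epsilon\delta))^{O(l)}\log^{63}(1/\gamma)$ gradient steps.

The hypothesis covers every mixture generated by $r$ shared components, whether or not they are linearly independent. The required width is at most $\binom{r+l}{l}+1$.

*Proof.* We verify the four assumptions.

*Assumptions 1 and 2.* Clearly $\|P(u)\|\le C$ on the unit sphere. Let $R=(R_k)$ and $M=\max_{\|u\|=1}|\langle R,P(u)\rangle|$. For unit $w$, the binary form $(t,c)\mapsto\langle R,P(tw,c)\rangle$ is bounded by $M$ on the unit circle. So its coefficients $\sigma_k\langle R_k,w^{\otimes k}\rangle$ are at most $CM$ in absolute value. By polarization, the entries of $R_k$ are also at most $CM$. Thus $\|R\|\le Cd^{l/2}M$, and Lemma 2 applies.

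*Assumption 3.* Take $\mathcal M_0=S\times\mathbb R$. Then $\varphi(\mathcal M_0)\subseteq\bigoplus_k\mathrm{Sym}^k(S)$, which has dimension at most $m-1$.

*Assumption 4.* Consider the curve $v_i(t)=v_i^\sharp+e^{-t}v_i^\perp$, with $u_i(t)=J(v_i(t))$. Decompose $\mathcal H$ orthogonally according to the number $j$ of tensor factors in $S^\perp$. Along the curve, the $j$th part of $h$ is multiplied by $e^{-jt}$. The target lies in the part $j=0$, so $L_0$ is nonincreasing.

By (9), the derivative of $\|u_i(t)\|^2$ at $t=0$ is $-p\|u_i^\perp\|^2$, and $\|\dot U(0)\|\le C\|U^\perp\|$. Hence

$$
-C\|\nabla f_0(U)\|\|U^\perp\|\le\frac{d}{dt}f_0(U(t))\Big|_{t=0}\le-\lambda\|U^\perp\|^2,
$$

which implies Assumption 4. ∎

**Sharpness of the width.** For a single order, Theorem 2 requires $\binom{r+l-1}{l}+1=(1+O_l(1/r))\binom rl$ components. The next result shows that this cannot be lowered to $\binom rl$.

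**Proposition 5 (Failure below the threshold).** Let $\mathcal K=\{l\}$, $\sigma_l=1$, $d=r\ge l\ge4$ and $m\le\binom rl$. There are a unit target, a point $U^{(0)}$ and a constant $\epsilon_0>0$ with the following property. For all sufficiently small $\epsilon$ and all admissible $\gamma$, with $L=L_0$, we have $f(U^{(0)})\le1$, yet every iterate of Algorithm 1 has error at least $\epsilon_0$.

*Proof.* The multilinear monomials of degree $l$ are linearly independent on $\{\pm r^{-1/2}\}^r$. We can therefore choose $z_1,\dots,z_m$ in this set with linearly independent powers $z_i^{\otimes l}$. After replacing some $z_i$ by $-z_i$, all first coordinates are positive. Define a symmetric tensor $\mathsf Q\neq0$ by

$$
\langle\mathsf Q,x^{\otimes l}\rangle=x_1^{l-4}\Big(\sum_jx_j^4-\|x\|^4/r\Big).
$$

On the unit sphere near $z_i$, this form is nonnegative and vanishes only at $z_i$.

Let $\mathsf Z=\sum_iz_i^{\otimes l}$ and $h^\star=a(\mathsf Z-\mathsf Q)$, with $a>0$ chosen so that $\|h^\star\|=1$. Since $\langle\mathsf Q,\mathsf Z\rangle=0$, the number $\epsilon_0=a\|\mathsf Q\|$ lies in $(0,1)$. For tensors $\tau_1,\dots,\tau_m$ of rank at most one,

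$$
L_0\Big(\sum_i\tau_i\Big)=\frac{\epsilon_0^2}2+\frac12\Big\|\sum_i\tau_i-a\mathsf Z\Big\|^2+a\sum_i\langle\mathsf Q,\tau_i\rangle .
$$

Near $\tau_i^\circ=az_i^{\otimes l}$, each $\langle\mathsf Q,\tau_i\rangle$ is nonnegative and vanishes only on multiples of $z_i^{\otimes l}$. By linear independence, $\tau^\circ$ is a strict local minimizer among such tuples.

Write $\varrho=\max_i\|\tau_i-\tau_i^\circ\|$. By compactness, there are $\theta,\beta>0$ such that $L_0\ge\epsilon_0^2/2$ when $\varrho\le2\theta$, and $L_0\ge\epsilon_0^2/2+\beta$ when $\theta\le\varrho\le2\theta$.

Choose $U^{(0)}$ with $\varphi(u_i^{(0)})=\tau_i^\circ$. For small $\epsilon$, we have $f(U^{(0)})\le\epsilon_0^2/2+e\lambda\|U^{(0)}\|^2\le1$. The proofs of Lemma 1 and (6) do not use $m>D$. So, for small $\epsilon$, every iterate satisfies $L_0\le f<\epsilon_0^2/2+\beta$. Each step or perturbation changes each $\varphi(u_i)$ by at most $1/\Lambda<\theta$. The iterates therefore cannot cross the shell $\theta\le\varrho\le2\theta$. ∎

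This obstruction is not one of expressivity. Every degree-$l$ form in $r$ variables is a sum of $O(r^{l-1})$ products of linear forms, and so has rank $O_l(r^{l-1})$. The proposition does not exclude a smaller width for the zero initialization, or for targets of tensor rank at most $r$.

## 6 Application: Two-Layer Networks

Let $x\sim\mathcal N(0,I_d)$, and let $y$ be a label with $\mathbb Ey^4\le1$. Assume that $\mathbb E[y\mid x]$ depends only on the projection of $x$ onto a subspace $S$ of dimension $r$.

Let $\mathcal H$ be the space of polynomials of degree at most $l$, with the Gaussian $L^2$ inner product. Let $h^\star$ be the best predictor of $y$ in $\mathcal H$. Then $\|h^\star\|\le1$. Expanding in a Hermite basis adapted to $S$ shows that $h^\star$ also depends only on the projection onto $S$.

Fix any activation $\sigma(t)=\sum_{k=0}^l\sigma_kt^k$ with $\sigma_l\ne0$. For $u=(w,b,c)\in\mathbb R^{d+2}$, use (8) with

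$$
P(u)(x)=\sum_{k=0}^l\sigma_kc^{p-k}\big(\langle w,x\rangle+pb\big)^k .
$$

When all $c_i\ne0$, this is a reparameterization of the usual two-layer network:

$$
h(U)(x)=\sum_{i=1}^mA_i\,\sigma\big(\langle\widetilde w_i,x\rangle+\widetilde b_i\big),\qquad A_i=\frac{c_i^p}{\|u_i\|^{p-2}},\quad\widetilde w_i=\frac{w_i}{c_i},\quad\widetilde b_i=\frac{pb_i}{c_i}.
$$

The factor $p$ in front of $b$ makes the bias cheaper than the weights under the penalty. This is needed in Lemma 3.

**Theorem 3 (Learning at dimension-free width).** Let $m\ge\binom{r+l}{l}+1$, take $B=Cd^{O(l)}$, and let $\gamma$ be admissible. Run Algorithm 1 from zero on the empirical square loss of $N\ge Cd^{2l}\Lambda^{12}/\delta$ independent samples. Then, with probability at least $1-2\delta$,

$$
\mathbb E_x\big(h(\widehat U)(x)-h^\star(x)\big)^2\le4\epsilon^2 .
$$

The required sample size and the number of gradient steps are both at most $C(md/(\epsilon\delta))^{O(l)}\log^{63}(1/\gamma)$.

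In contrast to Section 5, shrinking $U^\perp$ can now increase the loss, since the irrelevant coordinates smooth each neuron. The following lemma exchanges this smoothing for a random shift of the biases.

**Lemma 3 (Residual control for networks).** Assumption 4 holds with $\mathcal M_0=S\times\mathbb R^2$ and every $B\ge C$.

*Proof.* Write $J^{-1}(u_i)=v_i=(w_i,b_i,c_i)$, and split vectors in $\mathbb R^d$ along $S\oplus S^\perp$. Let $z$ be a standard Gaussian vector in $S^\perp$, and put $g_i=\langle w_i^\perp,z\rangle$. Consider the random curve

$$
v_i(t)=\Big(w_i^\sharp+\cos t\;w_i^\perp,\ \ b_i+\frac{\sin t}{p}g_i,\ \ c_i\Big),\qquad u_i(t)=J(v_i(t)).
$$

*The loss.* By (9) and the definition of $P$,

$$
h(U(t))(x)=h(U)\big(x^\sharp+\cos t\;x^\perp+\sin t\;z\big).
$$

The argument on the right is a standard Gaussian vector whose projection onto $S$ is $x^\sharp$. Therefore $\mathbb E_zL_0(h(U(t)))$ does not depend on $t$. The loss is a polynomial in $(\cos t,\sin t,z)$, so we may differentiate under the expectation. Its second derivative at $t=0$ has mean zero.

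*The penalty.* At $t=0$, the first two derivatives of $\|v_i(t)\|^2$ are $2b_ig_i/p$ and $-2\|w_i^\perp\|^2+2g_i^2/p^2$. Since $\mathbb Eg_i^2=\|w_i^\perp\|^2$,

$$
\mathbb E\frac{d^2}{dt^2}\|v_i(t)\|^p\Big|_{t=0}=\|v_i\|^{p-2}\|w_i^\perp\|^2\left(-p+\frac1p+\frac{p-2}{p}\cdot\frac{b_i^2}{\|v_i\|^2}\right)\le-2\|u_i^\perp\|^2 .
$$

Using $\psi''\le0$ and $\psi'\ge\lambda/2$, we conclude that

$$
\mathbb E\frac{d^2}{dt^2}f_0(U(t))\Big|_{t=0}\le-\lambda\|U^\perp\|^2. \tag{10}
$$

*Comparison with stationarity.* We have $\|\dot v_i(0)\|=|g_i|/p$ and $\ddot v_i(0)=-v_i^\perp$. By (9) and $\|v_i^\perp\|\le\|v_i\|$,

$$
\mathbb E\|\dot u_i(0)\|^2\le C\|u_i^\perp\|^2,\qquad\|\mathbb E\ddot u_i(0)\|\le C\|u_i^\perp\|.
$$

The left side of (10) equals $\mathbb E\nabla^2f_0(U)[\dot U(0),\dot U(0)]+\langle\nabla f_0(U),\mathbb E\ddot U(0)\rangle$. It is therefore at least

$$
-C\mu\|U^\perp\|^2-C\|\nabla f_0(U)\|\|U^\perp\|.
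$$

Comparing this with (10) proves the claim. ∎

*Proof of Theorem 3.* Lemma 3 gives Assumption 4. For $u\in\mathcal M_0$, the function $\varphi(u)$ is a polynomial of degree at most $l$ in $r$ variables. So Assumption 3 holds with $D=\binom{r+l}{l}$.

Next, we check the hypotheses of Lemma 2. One-dimensional Gaussian moments give $\|P(u)\|\le C$ for unit $u$. Let $M=\max_{\|u\|=1}|\langle R,P(u)\rangle|$. For unit $w$, the ternary form $(t,b,c)\mapsto\langle R,P(tw,b,c)\rangle$ has coefficients at most $CM$ in absolute value. Its coefficient of $t^kb^{l-k}c^{p-l}$ is

$$
\sigma_l\binom lkp^{l-k}\big\langle R,\langle w,\cdot\rangle^k\big\rangle .
$$

By polarization, the inner product of $R$ with any monomial of degree at most $l$ is at most $CM$ in absolute value. The same then holds for each orthonormal Hermite polynomial of degree at most $l$. Thus $\|R\|\le Cd^{l/2}M$, and Lemma 2 gives Assumptions 1 and 2.

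Finally, we check the accuracy of the empirical loss. Let $k_x\in\mathcal H$ represent evaluation at $x$. Up to a constant, $\frac1{2N}\sum_j(h(x_j)-y_j)^2$ has the form required in Section 2.1, with

$$
\Gamma=\frac1N\sum_jk_{x_j}\otimes k_{x_j},\qquad\zeta=\frac1N\sum_j\big(y_j-h^\star(x_j)\big)k_{x_j}.
$$

Here $\mathbb E\Gamma=I$ and $\mathbb E\zeta=0$. The Hermite expansion gives $\mathbb E\|k_x\|^4\le Cd^{2l}$. Together with $|h^\star(x)|\le\|k_x\|$ and $\mathbb Ey^4\le1$, this yields

$$
\mathbb E\big[\|\Gamma-I\|_{\mathrm F}^2+\|\zeta\|^2\big]\le Cd^{2l}/N.
$$

By Markov's inequality, the loss is $\Lambda^{-6}$-accurate with probability at least $1-\delta$. Theorem 1 completes the proof. ∎

**Non-polynomial targets.** If $\mathbb E[y\mid x]$ is $\beta$-Lipschitz, its Hermite expansion shows that its squared distance from $h^\star$ is at most $\beta^2/(l+1)$. Theorem 3 therefore learns such targets, including ReLU teacher networks with $r$ neurons, to any fixed accuracy. The width is independent of $d$ and the running time is polynomial in $d$.

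## 7 Conclusion

We have extended the theory of tensor decomposition beyond lazy training to finite mixtures of orders, and to two-layer networks with polynomial activations. One component more than the dimension spanned by the implicit region is enough for global convergence. The smaller perturbation drives the iterates to a point with a free component, and the larger one lets that component grow in a useful direction. Two questions remain open.

**ReLU students.** Our results cover ReLU teachers but not ReLU students. ReLU neurons supported on $S$ span an infinite-dimensional space, so the dimension count in Proposition 1 does not apply to them.

**Sharper rates and quadratic weight decay.** Our gain is in width. The time and sample bounds are $d^{O(l)}$ with large exponents, and do not improve on kernel methods. We also do not know whether the same width suffices with a single perturbation radius and exactly quadratic weight decay.
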